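# The Resolution Complexity of Random kSAT and kLIN, up to Logarithmic Factors in the Exponent

Claude

*Autonomous unpublished manuscript*

We study the size of a shortest resolution refutation of a random instance with $n$ variables and $\Delta n$ constraints of fixed arity $k\ge3$. For random $k$-CNF formulas with $\Delta$ above a constant depending on $k$, we prove that this size is w.h.p. $\exp(n/\Delta^{1/(k-2)})$, up to polylogarithmic factors in the exponent and a polynomial factor. Thus the simple method of guessing some variables and propagating their values is optimal in this sense among all methods based on resolution. For $k$LIN-equations from the planted solution model, with $\Delta\ge2$ and a fixed positive perturbation probability, the size is $\exp(n/\Delta^{2/(k-2)})$ in the same sense. The lower bounds are the new part. They follow from a general theorem that avoids the loss of the size-width relation.

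## 1 Introduction

This paper is about the limits of guessing and propagating on random constraint satisfaction problems. Watanabe [Wat11] studied this method for perturbed 3LIN-equations with a planted solution. His algorithm tries all assignments to $\log n$ variables and then passes messages. He showed that a variant of it succeeds with $cn^2/\log n$ equations when $c$ is large, and that the propagation dies out when $c$ is small. The same threshold appears for refuting random 3-CNF formulas. Beame, Karp, Pitassi and Saks [BKPS02] showed that with $m$ clauses it suffices to guess $O(n^2/m+\log n)$ variables.

Such results leave open whether a cleverer method of the same kind does much better. One may choose the guessed variables adaptively, backtrack, learn clauses and restart. These techniques are all captured by *resolution* [BKS04]. We therefore ask for the size of a shortest resolution refutation as a function of the density.

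For constant density, Chvátal and Szemerédi [CS88] showed that the size is $2^{\Theta(n)}$. For tree-like refutations, Ben-Sasson and Galesi [BG03] nearly matched the bound of [BKPS02] at higher densities. For general resolution, the best bounds we know of come from the size-width relation of Ben-Sasson and Wigderson [BW01]. It turns a width bound $W$ into a size bound $\exp(\Omega(W^2/n))$, and it is essentially optimal for general formulas [BoG01]. For random 3-CNF formulas it gives exponential bounds up to $n^{3/2-\varepsilon}$ clauses [Ben01] and nothing beyond $n^{3/2}$; see the account in [MT14].

We close the gap, up to polylogarithmic factors in the exponent, for both $k$SAT and $k$LIN (Theorems 2 and 3). Figure 1 shows the case $k=3$.

| | from size-width | our lower bound | upper bound |
|---|---|---|---|
| 3SAT | about $n^3/m^2$ | $n^2/(m\ln^{30}n)$ | $O(n^2/m)$ |
| 3LIN | about $n^5/m^4$ | $n^3/(m^2\ln^{30}n)$ | $O(n^3\ln^5n/m^2)$ |

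**Figure 1.** Logarithm of the refutation size with $m$ constraints, up to an additive $O(\ln n)$

For example, random 3-CNF formulas with $m\le n^2/\ln^{32}n$ clauses have w.h.p. no polynomial-size refutation. With $cn^{3/2}$ clauses for a large constant $c$, a spectral algorithm refutes them in polynomial time [FO07], whereas resolution needs size $\exp(n^{1/2-o(1)})$.

The lower bounds follow from Theorem 1. Roughly, it says that if any $W$ guessed variables constrain only about $W$ others, then refutations have size about $\exp(W)$. The number of variables enters only through its logarithm.

The proof builds an adversary, in the sense of [Pud00, AD08], who never falsifies a wide clause of the refutation. Treating wide clauses as additional axioms is an idea from Razborov's pseudo-width method [Raz03], which has been used to get past the size-width relation for pigeonhole formulas; see also [RNRS19]. Our adversary is guided by a convex set. We obtain this set by discarding a small part of the Boolean cube so that the rest is well spread, a step that has an analogue in [GGKS18]. Our way of discarding is a variant of the perimeter argument from bootstrap percolation. We also use swap rounding [CVZ10], and closures in sparse instances as in [AR03, BG03].

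## 2 Preliminaries

Let $\ln$ and $\log$ be the natural and the binary logarithm. An event holds *w.h.p.* if its probability tends to 1 as $n\to\infty$. Vectors are compared coordinatewise, and $s\circ\xi$ is the coordinatewise product. A subset of $\{-1,+1\}^V$ is a *down-set* if it is closed under decreasing coordinates, and its complement is then an *up-set*. The arity $k\ge3$ is fixed.

### 2.1 Random Instances and Resolution

A *random $k$-CNF formula* has $m=\Delta n$ independent uniformly random clauses, each on $k$ distinct variables.

In the *planted solution model* for $k$LIN [Wat11], each $k$-set of variables becomes the left-hand side of an equation over GF(2) independently with probability $p$. The right-hand sides agree with a planted solution, and each is then flipped independently with probability $q$. Here we put $m=p\binom nk=\Delta n$. An equation is encoded by its $2^{k-1}$ clauses.

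In both models $\Delta$ may depend on $n$. We define
$$\Lambda_{\rm SAT}=n/\Delta^{1/(k-2)},\qquad \Lambda_{\rm LIN}=n/\Delta^{2/(k-2)}.$$

A *resolution refutation* of a CNF formula $F$ is a sequence of clauses ending with the empty clause. Each clause belongs to $F$, or contains an earlier clause, or is the resolvent $A\vee B$ of earlier clauses $A\vee x$ and $B\vee\neg x$. Let $\mathrm{Res}(F)$ be the least number of clauses in a refutation, and $\infty$ if $F$ is satisfiable. Fixing the values of some variables does not increase $\mathrm{Res}(F)$. An unsatisfiable formula on $N$ variables has $\mathrm{Res}(F)\le2^{N+1}$.

### 2.2 Known Results

The first proposition is needed only for the upper bounds.

**Proposition 1**

*(1) [BKPS02] There is a constant $\Delta_k$ such that for $\Delta\ge\Delta_k$, a random $k$-CNF formula $F$ has w.h.p. $\mathrm{Res}(F)\le n^{O(1)}\exp(O(\Lambda_{\rm SAT}))$. The refutation is found by backtracking in a fixed variable order with unit propagation.*

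*(2) [HKM23] There is a constant $c_k$ such that for $k\le h\le n$, every $k$-uniform hypergraph with $n$ vertices and at least $c_kn(n/h)^{k/2-1}\log n$ edges has an even cover of size $O(h\log n)$. An even cover is a nonempty set of edges that contains each vertex an even number of times.*

**Proposition 2**

*(1) [Bon70] Let $h$ be a multilinear polynomial, $\omega$ a uniform $\pm1$ vector, $0<\sigma\le1$ and $t=1+\sigma^{-2}$. Then $(\mathbb E|h(\sigma\omega)|^t)^{1/t}\le(\mathbb E\,h(\omega)^2)^{1/2}$.*

*(2) [Pre73] Integrating a log-concave function over some of its arguments gives a log-concave function.*

*(3) [Bru69] If $B,B'$ are bases of a matroid and $x\in B\setminus B'$, then for some $y\in B'\setminus B$ both $B-x+y$ and $B'-y+x$ are bases.*

*(4) [Edm65] If every set $U$ in a matroid has rank at least $|U|/K$, for an integer $K$, then the ground set is a union of $K$ bases.*

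### 2.3 Flexible Formulas

Let $K\ge2$ be a power of two. A CNF formula $F$ is *$(W,K)$-flexible* if one can designate some sets of variables as *closed*, and some assignments to closed sets as *good*, so that the following conditions hold.

**(F1)** An intersection of closed sets is closed. Every set $U$ with $|U|\le W$ lies in a closed set of size at most $K|U|$. We write $\mathrm{cl}(U)$ for the smallest closed set containing $U$.

**(F2)** The empty assignment is good. The restriction of a good assignment to a closed subset is good. No good assignment falsifies a clause of $F$.

**(F3)** Let $C\subseteq C'$ be closed and let $\gamma$ be good on $C$. Then there is a matroid on $C'\setminus C$ whose ground set is a union of $K$ bases, and which has the following property. For any basis and any prescribed values on it, $\gamma$ has a good extension to $C'$ with these values.

## 3 An Adversary Algorithm

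In this section, $F$ is a $(W,K)$-flexible formula on a set $V$ of at most $n$ variables, where $n\ge3$. We use the parameters
$$w=\Big\lfloor\frac W{5K}\Big\rfloor,\qquad \sigma=\frac1{\sqrt{6\ln n}},\qquad \beta=\frac1{3K^2},\qquad \kappa=\frac{\beta\sigma}7,$$
$$r=2\Big\lceil\frac{10\ln n}\kappa\Big\rceil,\qquad R=10K^2r,\qquad \rho=\frac{\kappa^2}{450K^2R}.$$
Note that $\rho=\Theta(K^{-10}\ln^{-5/2}n)$ and $2\rho\le\kappa$. We fix a refutation with $S$ clauses and assume
$$w\ge1,\qquad \rho\ge1/n,\qquad (n+1)\,S\,e^{-\rho^2w/8}<\rho. \tag{1}$$
In particular $n\ge450$, and $K,R,1/\beta,1/\kappa\le n$. Our aim is a contradiction.

Call a non-tautological clause of the refutation *wide* if it has at least $w$ literals. By Hoeffding's inequality, a random assignment satisfies fewer than $w/4$ literals of a given wide clause with probability at most $e^{-w/8}$. By (1) we can fix a *reference assignment* that satisfies at least $w/4$ literals of every wide clause $A$. Let $T_A$ be the set of variables of these satisfied literals.

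An assigned variable is *kept* if it has its reference value, and *flipped* otherwise. To falsify $A$, one has to flip all of $T_A$.

### 3.1 A Convex Set

The following lemma is the only other place where the size of the refutation is used.

**Lemma 1** *There is a nonempty down-set $\Omega\subseteq\{-1,+1\}^V$ with the following properties.*

*(1) $\sum_{x\in T_A}\alpha_x<\rho|T_A|$ for all $\alpha\in\Omega$ and all wide clauses $A$.*

*(2) $\sum_{\alpha\in\Omega}u(\alpha)\big(\rho+\sum_{x\in V}\alpha_x\big)\ge0$ for every nonnegative nondecreasing function $u$.*

**Proof.** The vectors satisfying item (1) form a down-set $\Omega_0$. By Hoeffding's inequality, its complement has uniform measure at most $Se^{-\rho^2w/8}$. For a subset $\Gamma$ of the cube let
$$\Phi(\Gamma)=2^{-|V|}\sum_{\alpha\in\Gamma}\Big(\rho+\sum_x\alpha_x\Big).$$
The whole cube has $\Phi=\rho$, so $\Phi(\Omega_0)\ge\rho-(n+1)Se^{-\rho^2w/8}>0$. Let $\Omega$ maximize $\Phi$ among the down-sets contained in $\Omega_0$. Then $\Omega$ is nonempty.

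For any up-set $U$, the set $\Omega\setminus U$ is a down-set. Hence $\Phi(\Omega\cap U)=\Phi(\Omega)-\Phi(\Omega\setminus U)\ge0$. Item (2) follows because $u$ is a nonnegative combination of indicators of up-sets. $\square$

Let $\mathcal D$ be the set of $z\in\mathbb R^V$ such that $z\le z'$ for some $z'$ in the convex hull of $\Omega$. This set is convex, and
$$\text{no point of }\mathcal D\text{ is at least }\rho\text{ on all of some }T_A. \tag{2}$$

The adversary keeps a random point inside $\mathcal D$. To define its distribution, take a complete binary tree with $K$ leaves. For an internal node $e$, let $d_e$ be the number of leaves below one child of $e$, and let $d=\sum_ed_e=\frac K2\log K$. Let the $u_{x,e}$ be independent and uniform on $[-1,1]$, and put
$$\xi_x=\frac1d\sum_ed_e\,u_{x,e},\qquad f(\mu,s)=\Pr[\,\mu+s\circ\xi\notin\mathcal D\,].$$
The $\xi_x$ are independent, have mean zero and lie in $[-1,1]$. By Proposition 2(2), the function $1-f(\mu,s)$ is log-concave in $\mu$ for each fixed $s$. It is also nonincreasing in $\mu$.

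### 3.2 States and Moves

A *state* consists of a closed set $C$, a good assignment $\gamma$ on $C$, and vectors $\mu\in[-2,2\rho]^V$ and $s\in[0,\sigma]^V$. The *credit* of a variable $x$ is $v_x=\mu_x+\beta s_x$. We require that

- every flipped $x\in C$ has $s_x=0$ and $\mu_x\ge\rho$, and
- every $x\notin C$ has $v_x\ge\rho$.

The *risk* of the state is $f=f(\mu,s)$. By (2), a state with risk below 1 falsifies no wide clause.

Intuitively, $v_x$ is the level to which coordinate $x$ can be raised by spending its randomness. The adversary spends randomness when he assigns variables, and he regains it from the next lemma. Lemmas 2–4 are proved in Appendix A.

**Lemma 2** *Let $Y\subseteq V$, and let $z\in\mathcal D$ satisfy $z_x\le2\rho$ for all $x\in Y$. Then there is a set $P\subseteq V\setminus Y$ with $|P|\le15\rho(1+2|Y|)/\kappa^2$ and the following property. Let $\mu^*$ equal $z$ on $Y$, $-2$ on $P$, and $-\kappa$ elsewhere. Then $f(\mu^*,s)\le n^{-5}$ for every $s\in[0,\sigma]^V$ that vanishes on $Y$.*

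The adversary has two basic operations.

**Lemma 3 (Refresh$(\eta)$)** *Let $0<\eta\le1$. Consider a state with risk $f\le1/2$ in which $v_x\ge\rho+5\eta$ for all $x\notin C$. Then there are a set $P$ with $|P|\le15\rho(1+2|C|)/\kappa^2$ and a state with the same $C$ and $\gamma$ such that:*

*(1) its risk is at most $(1-\eta/2)f+2n^{-5}$;*

*(2) the credits of the flipped variables are unchanged;*

*(3) every other variable $x\notin P$ has new credit at least $(1-\eta)v_x+4\eta\kappa$.*

**Lemma 4 (Extend$(C',X)$)** *Consider a state with risk $f$, a closed set $C'\supseteq C$ and a set $X\subseteq C'\setminus C$. Let $f'=f$ if $X=\emptyset$, and $f'=2Kf$ otherwise. Assume $f'\le\beta$. Then there is a state on $C'$ whose assignment extends $\gamma$, such that:*

*(1) its risk is at most $f'$;*

*(2) the credits outside $C'\setminus C$ are unchanged, and every flipped $x\in C'\setminus C$ has new credit $\min(v_x,2\rho)$;*

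*(3) at least $|X|/(2K)$ variables of $X$ are kept.*

A state is *settled* if its risk is at most $n^{-3}$, at most $w$ variables have credit below $\rho$, and at most $4Kw$ variables have credit below $2\rho$. Figure 2 shows how the adversary answers a query $x_0$ while retaining his answers on a set $M$.

> **procedure Move**
>
> **input** a settled state, a set $M\subseteq C$ with $|M|<w$, and a variable $x_0$;
>
> $N_0:=\{x:v_x<\rho\}$; $\ N_1:=\{x:v_x<2\rho\}$;
>
> restrict the assignment to $C^-:=\mathrm{cl}(M\cup N_0)$; $\quad(*1)$
>
> $G:=M\cup\{x_0\}\cup N_1$; $\ $ Extend$(\mathrm{cl}(G),\,N_1\setminus C^-)$; $\quad(*2)$
>
> **for** $j=0,\dots,R-1$ **do** {
>
> $\qquad$ Refresh$(\eta_j)$, obtaining a set $P_j$; $\quad(*3)$
>
> $\qquad G:=G\cup P_j$; $\ $ Extend$(\mathrm{cl}(G),\emptyset)$; $\quad(*4)$
>
> }
>
> divide the iterations into $10K^2$ consecutive blocks of length $r$;
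>
> output the state at the end of a block in which $C$ grew least;
>
> **end-procedure**
>
> *Note:* $\eta_j=\min\{(\rho/5)(1+\kappa/5)^j,\ \kappa/2\}$.

**Figure 2.** One move of the adversary

## 4 Analysis of the Adversary for Flexible Formulas

Our goal in this section is the following bound.

**Theorem 1** *There is an absolute constant $c_0>0$ such that every $(W,K)$-flexible formula $F$ on at most $n$ variables, where $n\ge3$ and $W\le n$, satisfies*
$$\mathrm{Res}(F)\ \ge\ n^{-3}\exp\Big(\frac{c_0W}{K^{21}\ln^5n}\Big).$$

A refutation may be exponentially deep, so the adversary cannot afford losses that accumulate from move to move. The next lemma shows that each move restores the invariant completely.

**Lemma 5** *Under assumption (1), procedure **Move** is well defined. It outputs a settled state whose assignment is defined on $x_0$ and agrees with the old one on $M$.*

**Proof.** *Steps $(*1)$ and $(*2)$.* We have $N_0\subseteq C$, so $C^-\subseteq C$ and $|C^-|\le2Kw$. The variables that leave $C$ have credit at least $\rho$. Hence $(*1)$ gives a state with the same risk.

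Lemma 4 applies at $(*2)$ because $2Kn^{-3}\le\beta$. Afterwards all of $N_1$ is assigned, and the set $L$ of its flipped variables satisfies
$$|L|\ \le\ |N_1|-\frac{|N_1|-2Kw}{2K}\ \le\ 4Kw-w. \tag{3}$$

*The loop.* We show by induction that the following hold before iteration $j$, and also for $j=R$ at the end.

- (a) $|G|\le w+4Kw+jw/(2R)$.
- (b) Every $x\notin C$ has $v_x\ge\rho+5\eta_j$.
- (c) The risk is at most $2Kn^{-3}\prod_{i<j}(1-\eta_i/2)+2jn^{-5}$.

They hold for $j=0$, since $\rho+5\eta_0=2\rho$. By (c) the risk stays below $2n^{-2}+2n^{-4}\le\beta$, so Lemmas 3 and 4 apply. They also give (c) for $j+1$.

By (a) we have $|G|\le5Kw\le W$ and $|C|\le5K^2w$. Therefore
$$|P_j|\le\frac{45\rho\cdot5K^2w}{\kappa^2}=\frac w{2R},$$
which gives (a) for $j+1$. After $(*3)$, a variable outside $C\cup P_j$ has credit at least
$$(1-\eta_j)(\rho+5\eta_j)+4\eta_j\kappa\ \ge\ \rho+5\eta_j+\eta_j\kappa\ \ge\ \rho+5\eta_{j+1}\ \ge\ 2\rho. \tag{4}$$
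Here we used $\rho,\eta_j\le\kappa/2$. This gives (b) for $j+1$.

*The risk of the output.* We have $(1+\kappa/5)^{r/2}\ge n\ge1/\rho$, so $\eta_j=\kappa/2$ for all $j\ge r/2$. Thus in every block the $\eta_j$ sum to at least $r\kappa/4\ge5\ln n$. By (c), the output has risk at most $2n^{-2}n^{-5/2}+2n^{-4}\le n^{-3}$.

*The credits of the output.* In the chosen block, $C$ grows by at most $5K^2w/(10K^2)=w/2$ variables. Let $N$ consist of these variables together with all the sets $P_j$. Then $|N|\le w$. Consider a variable $x\notin N\cup L$ in the output state.

- If $x$ is unassigned, then $v_x\ge2\rho$ by (b).
- If $x$ is kept, then it was assigned throughout the chosen block. At the start of the block $4\kappa-v_x\le3$. By Lemma 3(3), at its end $4\kappa-v_x\le3n^{-5}\le3\kappa$. So $v_x\ge\kappa\ge2\rho$.
- If $x$ is flipped, then $x\notin N_1$. Either $x\in C^-$ and its credit was $2\rho$ from the start, or it was assigned at $(*2)$ or $(*4)$ while its credit was at least $2\rho$; for $(*4)$ this is (4). In each case $v_x=2\rho$ from then on.

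So every variable with credit below $2\rho$ lies in $N\cup L$, which has at most $4Kw$ elements by (3). The variables of $L$ are flipped and have credit at least $\rho$. Hence every variable with credit below $\rho$ lies in $N$, and the output is settled. $\square$

**Proof of Theorem 1.** If $w=0$ or $\rho<1/n$, the claimed bound is at most 1 when $c_0$ is small. So let $w\ge1$ and $\rho\ge1/n$, and suppose that some refutation satisfies (1).

Apply Lemma 2 with $Y=\emptyset$. Then $P=\emptyset$, because $15\rho/\kappa^2<1$. So the empty assignment, with $\mu_x=-\kappa$ and $s_x=\sigma$ for all $x$, is a settled state. All its credits equal $6\kappa$.

We walk backwards through the refutation from the empty clause, keeping a settled state that falsifies the current clause. This clause cannot be wide, so its set $M$ of variables has $|M|<w$. If it contains an earlier clause, we move to that clause. If it is a resolvent on $x_0$, we apply **Move**. By Lemma 5 the new state is settled and falsifies one of the two premises, and we move to that premise. The walk ends at a clause of $F$, which contradicts (F2).

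Hence every refutation has $S\ge\rho\,e^{\rho^2w/8}/(n+1)\ge n^{-3}e^{\rho^2w/8}$. Finally, $\rho^2w=\Omega(WK^{-21}\ln^{-5}n)$. $\square$

## 5 Analysis of Random kSAT and kLIN

We now apply Theorem 1 to random instances.

**Theorem 2** *Fix $k\ge3$, and let $F$ be a random $k$-CNF formula with $\Delta\ge1$. Then w.h.p.*
$$\mathrm{Res}(F)\ \ge\ n^{-3}\exp\big(\Lambda_{\rm SAT}/\ln^{30}n\big).$$
*If $\Delta\ge\Delta_k$, then w.h.p. also $\mathrm{Res}(F)\le n^{O(1)}\exp(O(\Lambda_{\rm SAT}))$.*

**Theorem 3** *Fix $k\ge3$ and $0<q\le1/2$. Let $F$ encode $k$LIN-equations from the planted solution model with $\Delta\ge2$. Then w.h.p.*
$$n^{-3}\exp\big(\Lambda_{\rm LIN}/\ln^{30}n\big)\ \le\ \mathrm{Res}(F)\ \le\ n^{O(1)}\exp\big(O(\Lambda_{\rm LIN}\ln^5n)\big).$$
*The lower bound holds w.h.p. for all choices of right-hand sides simultaneously.*

We treat both problems together. A *constraint* is a clause for SAT and an equation for LIN. Put $\lambda=1$ for SAT and $\lambda=k/2$ for LIN. In both cases the relevant scale is $\Lambda=n/\Delta^{1/(k-1-\lambda)}$.

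Let $e(X)$ be the number of constraints all of whose variables lie in $X$. An instance is *$(\ell,\varepsilon)$-sparse* if $\lambda(1+2\varepsilon)e(X)\le|X|$ whenever $|X|\le\ell$.

**Lemma 6** *There is a constant $c>0$, depending only on $k$, such that the random instance is w.h.p. $(c\Lambda,1/\ln n)$-sparse whenever $\Delta\ge1$ and $\Lambda\to\infty$.*

**Proof.** Let $\lambda'=\lambda(1+2/\ln n)$. A violating set of size $t$ contains at least $j=\lfloor t/\lambda'\rfloor+1$ constraints. For a fixed set of size $t$, the number of constraints inside it is binomial with mean at most $m(t/n)^k$. Since $t\le\lambda'j$, a violating set of size $t$ exists with probability at most
$$\Big(\frac{en}t\Big)^t\Big(\frac{em(t/n)^k}j\Big)^j\le\Big(\Big(\frac{en}t\Big)^{\lambda'}e\lambda'\Delta\Big(\frac tn\Big)^{k-1}\Big)^j\le\Big(c'\Big(\frac t\Lambda\Big)^{k-1-\lambda}\Big)^j.$$
Here $c'\ge1$ depends only on $k$, because $n^{\lambda'-\lambda}=e^{2\lambda}$.

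Take $c=1/(2c')^2$. We have $k-1-\lambda\ge1/2$, and $j\ge t/k$ for large $n$. So for $t\le c\Lambda$ the bound is at most $(c'\sqrt{t/\Lambda})^{t/k}\le2^{-t/k}$. For each fixed $t$ it tends to 0. By dominated convergence the sum over $t$ tends to 0. $\square$

**Lemma 7** *Consider an $(\ell,\varepsilon)$-sparse instance of $k$SAT or $k$LIN. Let $K\ge2+1/\varepsilon$ be a power of two, and assume $\ell\ge4kK^2$. Then, after the values of some variables are fixed, the formula is $(W,K)$-flexible with $W=\ell/(4K^3)$.*

**Proof.** We describe closures by a submodular function, in the manner of [Hru93]. Let $\delta(X)=|X|-\lambda(1+\varepsilon)e(X)$. By sparsity, $|X|/K\le\delta(X)\le|X|$ whenever $|X|\le\ell$. Call $C$ *strong* if $|C|\le\ell/(2K)$ and $\delta(X)\ge\delta(C)$ for all $X\supseteq C$ with $|X|\le\ell$. The empty set is strong.

*Hulls.* If $C$ is strong and $|X|\le\ell/2$, then submodularity gives
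$$\delta(X\cap C)\le\delta(X)+\delta(C)-\delta(X\cup C)\le\delta(X).$$
Let $C_1,C_2$ be strong. Suppose that $X\supseteq C_1\cap C_2$ has $|X|\le\ell$ and $\delta(X)<\delta(C_1\cap C_2)$. Then $|X|\le K\delta(X)\le\ell/2$, and applying the displayed inequality twice gives a contradiction. So $C_1\cap C_2$ is strong.

If $|U|\le\ell/(2K^2)$, take a minimizer of $\delta$ among the supersets of $U$ of size at most $\ell$. It has size at most $K|U|$, and so it is strong. Hence there is a smallest strong set $\widehat U\supseteq U$, and $|\widehat U|\le K|U|$.

*Free sets.* A *solution on $C$* is an assignment to $C$ that satisfies the constraints inside $C$. Let $C\subseteq C'$ be strong and let $Q=C'\setminus C$. Call a constraint *new* if it lies inside $C'$ but not inside $C$. Call $J\subseteq Q$ *free* if the following holds.

- For SAT, the new clauses can be matched to distinct variables of theirs in $Q\setminus J$.
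- For LIN, the new left-hand sides are linearly independent on the columns $Q\setminus J$.

Since $C$ is strong, any $j\ge1$ new constraints involve more than $\lambda j$ variables of $Q$. For SAT, Hall's theorem then shows that $\emptyset$ is free. For LIN, one of these variables occurs exactly once, and again $\emptyset$ is free.

So the free sets are the independent sets of a matroid, namely the dual of a transversal or linear matroid. Every solution on $C$ extends to a solution on $C'$, with any prescribed values on a free set.

*Rigid variables.* Call $x$ *rigid* if all solutions on $\widehat{\{x\}}$ give it the same value. Let $Z$ be the set of rigid variables, and fix each of them to that value. Every solution on a strong set agrees with these values. Conversely, suppose that $x$ has the same value in all solutions on some strong set containing it. Then $x$ is rigid, because solutions on $\widehat{\{x\}}$ extend to that set.

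*Rank.* We claim that every $U\subseteq Q\setminus Z$ has a free subset of size at least $|U|/K$. Let $J$ be a maximal free subset of $U$. Let $H$ be an inclusion-maximal minimizer of $|X|-\lambda e(X)$ over the sets $X$ with $C\cup J\subseteq X\subseteq C'$. Comparing $H$ with $C\cup J$, and using that $C$ is strong, we get
$$|J|\ \ge\ |H\setminus C|-\lambda\big(e(H)-e(C)\big)\ \ge\ \Big(1-\frac1{1+\varepsilon}\Big)|H\setminus C|\ \ge\ \frac{|H\setminus C|}K.$$
It remains to show that $U\subseteq H$. By the choice of $H$, any $j\ge1$ new constraints that do not lie inside $H$ involve more than $\lambda j$ variables outside $H$. Suppose that $x\in U\setminus H$.

For SAT, Hall's theorem matches the new clauses not inside $H$ into $C'\setminus(H\cup\{x\})$. The other new clauses are matched into $H\setminus(C\cup J)$, since $J$ is free. So $J\cup\{x\}$ is free, a contradiction.

For LIN, $J$ is free and $J\cup\{x\}$ is not. So some new left-hand sides have a sum that contains $x$ and is supported in $C\cup J\cup\{x\}$. Consider those among them that do not lie inside $H$, and let $j\ge1$ be their number. In these, each variable outside $H$ other than $x$ occurs an even number of times, and $x$ occurs an odd number of times. They involve at least $(kj+1)/2$ variables outside $H$, which therefore account for all $kj$ occurrences. So these $j$ left-hand sides sum to $x$ alone. Then $x$ is rigid, a contradiction.

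*Flexibility.* Call $D$ closed if $D=C\setminus Z$ for a strong set $C$ with $|C|\le KW$. Then $\widehat D\setminus Z=D$ and $|\widehat D|\le KW$. Call an assignment to $D$ good if it extends to a solution on $\widehat D$.

Condition (F1) and the first two parts of (F2) follow from the properties of hulls. For the last part of (F2), take a good assignment on $D$ and any constraint. Since $KW+k\le\ell/(2K^2)$, some strong set contains both $\widehat D$ and the variables of this constraint. The good assignment extends to a solution on that set. This solution agrees with the fixed values and satisfies the constraint.

For (F3) with closed sets $D\subseteq D'$, take the matroid of free sets for $\widehat D\subseteq\widehat{D'}$ and restrict it to $D'\setminus D$. By the rank bound and Proposition 2(4), its ground set is a union of $K$ bases. $\square$

**Proof of Theorems 2 and 3.** The lower bounds are trivial if $\Lambda\le\ln^{30}n$. Otherwise apply Lemmas 6 and 7 with $\ell=c\Lambda$, $\varepsilon=1/\ln n$ and $K=\Theta(\ln n)$. W.h.p. a restriction of $F$ is $(W,K)$-flexible with $W=\Theta(\Lambda/\ln^3n)$. By Theorem 1,
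$$\mathrm{Res}(F)\ge n^{-3}\exp\big(\Omega(\Lambda/\ln^{29}n)\big).$$
This gives both lower bounds for large $n$. Sparsity does not depend on the right-hand sides. The upper bound in Theorem 2 is Proposition 1(1).

For the upper bound in Theorem 3, condition on the left-hand sides. W.h.p. there are at least $3m/4\ge3n/2$ of them. Let $h=k+\lceil c''\Lambda\ln^4n\rceil$ with a large constant $c''$.

Suppose that $h\le n$. Split the equations into $\lceil\ln n\rceil$ groups of nearly equal size. By Proposition 1(2), each group contains an even cover of size $O(h\log n)$. A cover is contradictory if an odd number of its equations are perturbed. This has probability at least $q$, independently for different groups. So w.h.p. some subsystem on $O(h\log n)$ variables is contradictory, and $\mathrm{Res}(F)\le2^{O(h\log n)}$.

Suppose that $h>n$. Choose a basis among the left-hand sides and condition on its right-hand sides. There are at least $n/2$ other equations, and each contradicts the basis independently with probability at least $q$. So w.h.p. $F$ is unsatisfiable, and $\mathrm{Res}(F)\le2^{n+1}\le2^h$. $\square$

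**Remark.** *We have not optimized the powers of $\ln n$, and we do not determine whether $n^2/\log n$ is the exact order of the threshold for polynomial-size refutations of random 3-CNF formulas. Our bounds concern refutations. They do not restrict algorithms that only output a likely solution.*

## References

[AD08] A. Atserias and V. Dalmau, A combinatorial characterization of resolution width, *J. Comput. Syst. Sci.* 74(3), 2008.

[AR03] M. Alekhnovich and A. Razborov, Lower bounds for polynomial calculus: non-binomial case, *Proc. Steklov Inst. Math.* 242, 2003.

[Ben01] E. Ben-Sasson, *Expansion in Proof Complexity*, PhD thesis, Hebrew University, 2001.

[BG03] E. Ben-Sasson and N. Galesi, Space complexity of random formulae in resolution, *Random Struct. Algorithms* 23(1), 2003.

[BKPS02] P. Beame, R. Karp, T. Pitassi, and M. Saks, The efficiency of resolution and Davis–Putnam procedures, *SIAM J. Comput.* 31(4), 2002.

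[BKS04] P. Beame, H. Kautz, and A. Sabharwal, Towards understanding and harnessing the potential of clause learning, *J. Artif. Intell. Res.* 22, 2004.

[BoG01] M. L. Bonet and N. Galesi, Optimality of size-width tradeoffs for resolution, *Comput. Complexity* 10(4), 2001.

[Bon70] A. Bonami, Étude des coefficients de Fourier des fonctions de $L^p(G)$, *Ann. Inst. Fourier* 20(2), 1970.

[Bru69] R. Brualdi, Comments on bases in dependence structures, *Bull. Austral. Math. Soc.* 1, 1969.

[BW01] E. Ben-Sasson and A. Wigderson, Short proofs are narrow – resolution made simple, *J. ACM* 48(2), 2001.

[CS88] V. Chvátal and E. Szemerédi, Many hard examples for resolution, *J. ACM* 35(4), 1988.

[CVZ10] C. Chekuri, J. Vondrák, and R. Zenklusen, Dependent randomized rounding via exchange properties of combinatorial structures, in *Proc. FOCS*, 2010.

[Edm65] J. Edmonds, Minimum partition of a matroid into independent subsets, *J. Res. Nat. Bur. Standards* 69B, 1965.

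[FO07] U. Feige and E. Ofek, Easily refutable subformulas of large random 3CNF formulas, *Theory of Computing* 3, 2007.

[GGKS18] A. Garg, M. Göös, P. Kamath, and D. Sokolov, Monotone circuit lower bounds from resolution, in *Proc. STOC*, 2018.

[HKM23] J.-T. Hsieh, P. Kothari, and S. Mohanty, A simple and sharper proof of the hypergraph Moore bound, in *Proc. SODA*, 2023.

[Hru93] E. Hrushovski, A new strongly minimal set, *Ann. Pure Appl. Logic* 62, 1993.

[MT14] S. Müller and I. Tzameret, Short propositional refutations for dense random 3CNF formulas, *Ann. Pure Appl. Logic* 165, 2014; arXiv:1101.3970.

[Pre73] A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34, 1973.

[Pud00] P. Pudlák, Proofs as games, *Amer. Math. Monthly* 107(6), 2000.

[Raz03] A. Razborov, Resolution lower bounds for the weak functional pigeonhole principle, *Theoret. Comput. Sci.* 303(1), 2003.

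[RNRS19] S. F. de Rezende, J. Nordström, K. Risse, and D. Sokolov, Exponential resolution lower bounds for weak pigeonhole principle and perfect matching formulas over sparse graphs, arXiv:1912.00534, 2019.

[Wat11] O. Watanabe, Message passing algorithms for MLS-3LIN problem, Research Report C-276, Dept. of Math. and Comp. Sci., Tokyo Inst. of Tech., 2011.

## Appendix A: Proof of Lemmas

We use the notation and the assumptions of Section 3.

**Proof of Lemma 2.** We first find a distribution on $\Omega$ whose mean is at least $z$ on $Y$ and which is nearly unbiased elsewhere. For $\tau>0$ consider
$$\phi(\theta)=\ln\sum_{\alpha\in\Omega}\exp\Big(\sum_{x\in Y}\theta_x(\alpha_x-z_x+\tau)\Big),\qquad\theta\in[0,\infty)^Y.$$
Since $z\in\mathcal D$, we have $\phi(\theta)\ge\tau\sum_x\theta_x$. So $\phi$ has a minimizer $\theta$. Let $\nu$ be the distribution on $\Omega$ proportional to $u(\alpha)=\exp(\sum_{x\in Y}\theta_x\alpha_x)$, and let $\alpha\sim\nu$. The first-order conditions give $\mathbb E\alpha_x\ge z_x-\tau$ for $x\in Y$, with equality if $\theta_x>0$.

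If $x\notin Y$ or $\theta_x=0$, then $\nu$ is nonincreasing in coordinate $x$, because $\Omega$ is a down-set. In that case $\mathbb E\alpha_x\le0$. It follows that $\mathbb E\alpha_x\le2\rho$ for all $x\in Y$. For $x\notin Y$ put $b_x=-\mathbb E\alpha_x\ge0$. Lemma 1(2), applied to $u$, gives
$$\sum_{x\notin Y}b_x\ \le\ \rho(1+2|Y|). \tag{5}$$

Now let $\tau\to0$ along a sequence on which $\nu$ converges, and let $\nu$ and $b_x$ refer to the limit. Then (5) still holds, $\mathbb E\alpha_x\ge z_x$ on $Y$, and $\nu$ is nonincreasing in each coordinate outside $Y$. Put
$$P=\{x\notin Y:\ 2b_x>\kappa^2/e^2\}.$$
The bound on $|P|$ follows from (5) and $2e^2<15$.

Next we compare $\nu$ with the uniform distribution. Sample $\alpha$ on $Y$ first, and then the other coordinates one at a time. Each of these equals $+1$ with conditional probability at most $1/2$. Hence we can couple $\alpha$ with a uniform $\omega\in\{-1,+1\}^{V\setminus Y}$, independent of $(\alpha_x)_{x\in Y}$, so that $\alpha_x\le\omega_x$ for all $x\notin Y$. Define
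$$h_x(\omega)=\mathbb E[\omega_x-\alpha_x\mid\omega]\in[0,2].$$
Then $\mathbb E\,h_x(\omega)^2\le2b_x$. Extend $h_x$ multilinearly.

For $y\in[-1,1]^{V\setminus Y}$, average the points $\mathbb E[\alpha\mid\omega]$ over the product distribution of $\omega$ with mean $y$. The result lies in the convex hull of $\Omega$. It is at least $z$ on $Y$, and it equals $y_x-h_x(y)$ at each $x\notin Y$.

Take $y_x=s_x\xi_x$. Since $h_x(y)\le2$ always, the point $\mu^*+s\circ\xi$ lies in $\mathcal D$ provided that $h_x(y)\le\kappa$ for all $x\notin Y\cup P$.

Given $y$, let $\omega'$ have independent $\pm1$ coordinates with means $y_x/\sigma$. Unconditionally $\omega'$ is uniform, and $h_x(y)=\mathbb E[h_x(\sigma\omega')\mid y]$. Let $t=1+\sigma^{-2}$. By Markov's inequality, Jensen's inequality and Proposition 2(1), each $x\notin Y\cup P$ satisfies
$$\Pr[h_x(y)>\kappa]\ \le\ \big(\sqrt{2b_x}/\kappa\big)^t\ \le\ e^{-t}\ \le\ n^{-6}.$$
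A union bound completes the proof. $\square$

**Proof of Lemma 3.** Let $Y$ be the set of flipped variables. Since $s$ vanishes on $Y$ and $f<1$, some $z\in\mathcal D$ agrees with $\mu$ on $Y$. Take $P$ and $\mu^*$ from Lemma 2. Let $s^*$ be $0$ on $Y$ and $\sigma$ elsewhere. Define
$$\mu^\circ=(1-\eta)\mu+\eta\mu^*,\qquad\mu'=(1-\eta)\mu^\circ+\eta\mu^*,\qquad s'=(1-\eta)s+\eta s^*.$$
The new state uses $\mu'$ and $s'$. These vectors lie in the required ranges and are unchanged on $Y$, which gives item (2).

The first averaging reduces the risk. By log-concavity and Lemma 2,
$$1-f(\mu^\circ,s)\ \ge\ (1-f)^{1-\eta}(1-n^{-5})^\eta\ \ge\ (1-f)(1+\eta f)(1-n^{-5}).$$
As $f\le1/2$, this gives $f(\mu^\circ,s)\le(1-\eta/2)f+n^{-5}$.

The second averaging restores randomness. The point $\mu'+s'\circ\xi$ is a convex combination of $\mu^\circ+s\circ\xi$ and $\mu^*+s^*\circ\xi$. So $f(\mu',s')\le f(\mu^\circ,s)+n^{-5}$, which gives item (1).

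For $x\notin Y$, we use $\mu_x\le\kappa$, $\mu^*_x\le0$ and $\beta\sigma=7\kappa$ to get
$$v'_x=(1-\eta)v_x-\eta(1-\eta)\mu_x+\eta(2-\eta)\mu^*_x+\eta\beta\sigma\ \ge\ (1-\eta)v_x+\eta(6\kappa+2\mu^*_x).$$
For $x\notin P$ this is item (3). In all cases $v'_x\ge v_x-5\eta$, because $v_x\le1$ and $\mu^*_x\ge-2$. So the unassigned variables still have credit at least $\rho$, and we have a state. $\square$

**Proof of Lemma 4.** Let $Q=C'\setminus C$. Take the matroid from (F3), and place $K$ bases that cover $Q$ at the leaves of the binary tree of Section 3.1. We merge them towards the root by swap rounding, using the variables $u_{x,e}$ as coins.

At a node $e$, let $B_1$ and $B_2$ be the bases of the two children. While $B_1\ne B_2$, choose by a fixed rule $x\in B_1\setminus B_2$ and $y\in B_2\setminus B_1$ as in Proposition 2(3). If $u_{x,e}<u_{y,e}$, replace $B_2$ by $B_2-y+x$. Otherwise replace $B_1$ by $B_1-x+y$. When the two bases agree, pass their common value to $e$. Let $B$ be the basis at the root, and let $\mathcal T$ be the transcript of all comparisons.

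After a comparison, both $x$ and $y$ have left the symmetric difference. So each $u_{x,e}$ is examined at most once. Given $\mathcal T$, the smaller member of a compared pair has mean $-1/3$, the larger has mean $1/3$, and the unexamined variables have mean 0.

Count the current bases containing $x$, each weighted by the number of leaves below it. The count starts at some $a_x\ge1$ and ends at $K\cdot\mathbf 1[x\in B]$. A comparison at $e$ raises it by $d_e$ if $u_{x,e}$ is the smaller member, and lowers it by $d_e$ if $u_{x,e}$ is the larger. Hence
$$\mathbb E[\xi_x\mid\mathcal T]=\frac{a_x-K\cdot\mathbf 1[x\in B]}{3d}. \tag{6}$$
For $x\notin B$ this is at least $1/(3d)\ge2\beta$.

Taking expectations in (6) gives $\Pr[x\in B]\ge1/K$. So the event $|X\cap B|\ge|X|/(2K)$ has probability at least $1/(2K)$, and it is certain if $X=\emptyset$. We can therefore fix a transcript in this event for which
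$$\Pr[\,\mu+s\circ\xi\notin\mathcal D\mid\mathcal T\,]\le f'.$$
From now on, expectations are conditional on this transcript. The coordinates $\xi_x$ with $x\notin Q$ are independent of it.

For $z\in\mathbb R^Q$, let $g(z)$ be the probability that the point equal to $z$ on $Q$ and to $\mu+s\circ\xi$ elsewhere lies in $\mathcal D$. The function $g$ is log-concave and nonincreasing. Let $\zeta$ be the restriction of $\mu+s\circ\xi$ to $Q$, so that $\mathbb Eg(\zeta)\ge1-f'$. Put $\bar z=\mathbb E[\zeta g(\zeta)]/\mathbb Eg(\zeta)$. Two applications of Jensen's inequality give
$$\ln g(\bar z)\ \ge\ \frac{\mathbb E[g(\zeta)\ln g(\zeta)]}{\mathbb Eg(\zeta)}\ \ge\ \ln\mathbb Eg(\zeta).$$
Thus $g(\bar z)\ge1-f'$.

For $x\in Q\setminus B$ we have $\mathbb E[\xi_xg(\zeta)]\ge2\beta-f'\ge\beta$, and so $\bar z_x\ge\mu_x+\beta s_x=v_x$. For $x\in B$ we have $\bar z_x\ge\mu_x-s_x\ge-2$, since $v_x\ge\rho$.

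By (F3), extend $\gamma$ to a good assignment on $C'$ in which all of $B$ is kept. For $x\in Q$ set $s'_x=0$, and set $\mu'_x=-2$ if $x\in B$ and $\mu'_x=\min(v_x,2\rho)$ otherwise. Leave the other coordinates unchanged.

Every flipped $x\in Q$ lies outside $B$ and has $\mu'_x\ge\rho$, so this is a state. On $Q$ we have $\mu'\le\bar z$, so its risk is at most $1-g(\bar z)\le f'$. Items (2) and (3) hold by construction. $\square$
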